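# Shortest regular expressions from automata and from positive data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, over any fixed alphabet, a canonical shortest 1-unambiguous regular expression can be computed from a deterministic finite automaton (DFA) in polynomial time. Hence every efficient DFA learner yields an efficient learner of shortest 1-unambiguous expressions. For unrestricted expressions, we prove that the size of a shortest expression for a binary $n$-state DFA is PSPACE-hard to approximate even within a factor of $2^{n^{1-\varepsilon}}$.

*Keywords:* Regular expressions; 1-unambiguity; Minimization; Learning from positive data

## 1. Introduction

Most algorithms that identify regular languages produce automata, whereas their users want to read regular expressions. The textbook conversions can return an exponentially long expression even when a short one exists. For this reason, Fernau [12] proposed to infer expressions directly. He did so for the *simple looping* languages, whose expressions are 1-unambiguous and apply the star only to single letters. In closing, he pointed to the lack of canonical minimal expressions. He also asked for learners that can star longer strings, and for classes of DFA that can be converted without an exponential penalty.

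Behind these questions lies a more basic one. *If a language has a short expression, can such an expression be recovered efficiently from its DFA?* We answer this question for 1-unambiguous expressions, which are the ones required in XML document type definitions, and for unrestricted expressions.

1. Over a fixed alphabet, a canonical **shortest** 1-unambiguous expression can be computed in polynomial time from any DFA whose language has a 1-unambiguous expression (Theorem 2). For arbitrary alphabets, the time is $2^{O(d)}n^{O(1)}$, where $d$ is the outdegree of the DFA. This dependence on $d$ is optimal under the Exponential Time Hypothesis.
2. Consequently, any DFA learner can be made to output shortest 1-unambiguous expressions. The new learner is correct as soon as the old one is, provided that the data are at least as long as the answer (Theorem 3).
3. Without 1-unambiguity, it is PSPACE-hard to distinguish binary $n$-state DFA that have an expression of size $n$ from those that need size greater than $2^{n^{1-\varepsilon}}$ (Theorem 4). State elimination always achieves size $2^{O(n)}$, so the exponent is optimal up to $\varepsilon$.

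Brüggemann-Klein and Wood [8] decide whether a DFA has an equivalent 1-unambiguous expression, but the expression they construct need not be short. Exponential size is sometimes unavoidable [22], and heuristics for finding concise expressions are studied in [3]. Direct learners have been developed for expressions in which each letter occurs once [5] or a bounded number of times [4]. Niewerth [25] showed that minimizing 1-unambiguous expressions is NP-complete when the alphabet is part of the input; see [6] for similar results on slightly nondeterministic automata. To our knowledge, no polynomial-time minimization algorithm was known even for two letters.

For unrestricted expressions, hardness results for DFA input go back to Jiang and Ravikumar [17]. The inapproximability factors known to us [13,15] are at most linear in the input size. Exponential lower bounds on expression size [14] do not address our question, since they concern languages that have no short expression.

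*Organization of the paper.* Section 2 fixes notation, and Section 3 explains the main idea by an example. Section 4 characterizes the 1-unambiguous expressions of a language and derives the minimization algorithm, which Section 5 applies to learning. Section 6 treats unrestricted expressions and can be read directly after Section 2. Sections 7 and 8 contain extensions and open questions.

## 2. Preliminaries

### 2.1. Learning from positive samples

A *sample* $S$ of a language $L$ is a finite sequence of words of $L$. We write $\|S\|$ for the total length of its distinct words. An *inductive inference machine* (IIM) maps samples to hypotheses. It *identifies* $L$ if, on the initial segments of every enumeration of $L$, its hypotheses converge to one description of $L$.

An IIM is *consistent* if each hypothesis contains the sample, and *set-driven* if the hypothesis depends only on the set of words seen. A finite set $D\subseteq L$ is a *characteristic sample* if the IIM describes $L$ on every sample of $L$ that contains $D$.

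### 2.2. Regular expressions and automata

The empty word is $\lambda$. Expressions are built from letters by the operations $G|H$, $GH$, $G?$ and $G^*$, where $G?$ means $G|\lambda$. In Sections 4 and 5, $G^+$ may also be admitted as a primitive; the results hold under either convention. We use $\emptyset$ and $\lambda$ only as entire expressions, and disregard these two trivial languages. Other occurrences of these constants can be removed without adding letters or destroying 1-unambiguity.

We identify an expression $E$ with its syntax tree. Its leaves are called *positions*, and its *size* is their number. For a node $F$, let $\nu(F)=1$ if $\lambda\in L(F)$, and $\nu(F)=0$ otherwise. For a bit $\nu$ and a set $Y$, let $\nu Y$ be $Y$ if $\nu=1$, and $\emptyset$ otherwise.

A position $x$ has $\mathrm{first}(x)=\{x\}$. The root has $\mathrm{next}(E)=\{\bot\}$, where $\bot$ is an endmarker. The remaining values are as follows.

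| $F$ | $\mathrm{first}(F)$ | $\mathrm{next}(G)$ | $\mathrm{next}(H)$ |
|---|---|---|---|
| $G\mid H$ | $\mathrm{first}(G)\cup\mathrm{first}(H)$ | $\mathrm{next}(F)$ | $\mathrm{next}(F)$ |
| $GH$ | $\mathrm{first}(G)\cup\nu(G)\,\mathrm{first}(H)$ | $\mathrm{first}(H)\cup\nu(H)\,\mathrm{next}(F)$ | $\mathrm{next}(F)$ |
| $G?$ | $\mathrm{first}(G)$ | $\mathrm{next}(F)$ | |
| $G^*,\ G^+$ | $\mathrm{first}(G)$ | $\mathrm{first}(G)\cup\mathrm{next}(F)$ | |

The states of the *Glushkov automaton* $M_E$ are the positions and an initial state. The *successor set* of a position $x$ is $\mathrm{next}(x)$, and that of the initial state is $\mathrm{first}(E)\cup\nu(E)\{\bot\}$. A state has an arc to each position in its successor set, labeled by the letter of that position. It is final iff its successor set contains $\bot$.

It is well known that $M_E$ accepts $L(E)$ and has no useless states [2,7]. The expression $E$ is *1-unambiguous* iff $M_E$ is deterministic [8], and a language is 1-unambiguous if it has such an expression. We write $\mathrm{size}(L)$ for the least size of an expression for $L$, and $\mathrm{dsize}(L)$ for the least size of a 1-unambiguous one.

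DFA may be partial, and minimal DFA have no trap state. Thus the minimal DFA of $L$ has at most $\mathrm{dsize}(L)+1$ states.

## 3. Slices of states

One might hope to describe each subexpression by the two DFA states between which it leads. This already fails for $a^*b$. Its minimal DFA has an initial state $q$ with an $a$-loop, and a $b$-arc to the final state $q'$. After the subexpression $a^*$, it remains to read $\{b\}$, which is the language of neither state. It is, however, the language of a *part* of $q$, obtained by keeping only one outgoing arc.

We will see that, for 1-unambiguous expressions, such parts always suffice. From now on, let $A=(Q,\Sigma,\delta,q_0,Q_f)$ be the minimal DFA of $L$, and let $n=|Q|$.

**Definition 1** (*slices*). For $q\in Q$, the set $\mathrm{out}(q)$ consists of all pairs $(a,\delta(q,a))$ with $\delta(q,a)$ defined, together with $\bot$ if $q\in Q_f$. A *slice* is a nonempty subset of some $\mathrm{out}(q)$.

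If $d$ is the maximum outdegree of $A$, there are at most $N=n2^{d+1}$ slices.

**Example 1.** For $a^*b$, put $\alpha=(a,q)$ and $\beta=(b,q')$. The letter $a$ begins with $\{\alpha\}$ and is followed by $\{\alpha,\beta\}$. Applying the star takes over the option of reading $\alpha$ again, so $a^*$ is followed by $\{\beta\}$. The letter $b$ begins with precisely this slice, and is followed by $\{\bot\}$.

The two slices and the bit $\nu$ turn out to record everything that the rest of an expression needs to know about a subexpression. This makes dynamic programming possible.

## 4. Shortest 1-unambiguous expressions

### 4.1. Definitions and simple properties

We first exclude expressions that create the same arc twice. This is a variant of Brüggemann-Klein's star normal form [7].

**Definition 2** (*normal expressions*). An expression is *normal* if, at every node, the union shown in the column $\mathrm{next}(G)$ of the table is disjoint.

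**Lemma 1.** *Let $F$ be a node of an expression.*

1. *If $F'$ is $F$ or an ancestor of $F$, then the positions of $F$ in $\mathrm{first}(F')$ form either $\emptyset$ or $\mathrm{first}(F)$.*
2. *The positions of $F$ in $\mathrm{next}(F)$ form either $\emptyset$ or $\mathrm{first}(F)$.*
3. *Each of $\mathrm{first}(F)$ and $\mathrm{next}(F)$ is a nonempty subset of some successor set.*

**Proof.** Item 1 holds because the first set of an inner node is the union of the first sets of some of its children.

Apart from $\bot$, the set $\mathrm{next}(F)$ is a union of sets $\mathrm{first}(F')$, where $F'$ is $F$, an ancestor of $F$, or a node sharing no position with $F$. So item 1 implies item 2.

In item 3, nonemptiness is clear from the table. If $x$ is the rightmost position of $F$, then $\mathrm{next}(F)\subseteq\mathrm{next}(x)$. For first sets, use induction from the root, where the claim holds by definition. If $F$ is the right factor of a product $GF$, then $\mathrm{first}(F)\subseteq\mathrm{next}(G)$. In all other cases, $\mathrm{first}(F)$ is contained in the first set of its parent. □

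**Lemma 2.** *Every expression can be made normal without changing its Glushkov automaton.*

**Proof.** Suppose that normality fails at $F$. By Lemma 1(2), the positions of $F$ in $\mathrm{next}(F)$ are then exactly those of $\mathrm{first}(F)$.

If $F=G^*$ or $F=G^+$, it follows that $\mathrm{next}(G)=\mathrm{next}(F)$. Replace $F$ by $G?$ or by $G$, respectively.

If $F=GH$, then $\nu(H)=1$ and $\mathrm{first}(H)$ meets $\mathrm{first}(F)$. Hence $\nu(G)=1$ and $\mathrm{first}(H)\subseteq\mathrm{next}(F)$, so again $\mathrm{next}(G)=\mathrm{next}(F)$. Replace $F$ by $G|H$.

Each replacement preserves $\mathrm{first}(F)$, $\nu(F)$ and the next sets of the operands. It therefore preserves all successor sets. It also removes a product or an iteration, so the process terminates. □

### 4.2. The characterization theorem

Write $X\sqcup Y$ for the union of $X$ and $Y$, regarded as defined only if the two sets are disjoint and their union is a slice.

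**Definition 3** (*the slice grammar*). The nonterminals of $\mathcal G(L)$ are the triples $[X,\nu,K]$, where $X$ and $K$ are slices, $\bot\notin X$, and $\nu\in\{0,1\}$. Its rules are all defined instances of the following schemes:

$$
\begin{aligned}
[\{(a,p)\},\,0,\,\mathrm{out}(p)]&\to a,\\
[X\sqcup Y,\,\nu\vee\mu,\,K]&\to \big([X,\nu,K]\;\big|\;[Y,\mu,K]\big),\\
[X\sqcup\nu Y,\,\nu\wedge\mu,\,K]&\to \big([X,\nu,Y\sqcup\mu K]\cdot[Y,\mu,K]\big),\\
[X,1,K]&\to [X,\nu,K]\,?,\\
[X,1,K]&\to [X,\nu,X\sqcup K]^*,\\
[X,\nu,K]&\to [X,\nu,X\sqcup K]^+.
\end{aligned}
$$

The last scheme is omitted if $^+$ is not admitted. The axiom is $[\mathrm{out}(q_0)\setminus\{\bot\},\nu_0,\{\bot\}]$, where $\nu_0=1$ iff $\lambda\in L$.

The operators are terminal symbols, so $\mathcal G(L)$ generates *expressions*. Tree automata that recognize the expressions consistent with a finite sample appear in [20]. Here a small grammar enforces equality with a whole language.

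**Theorem 1** (*Characterization Theorem*). *The grammar $\mathcal G(L)$ generates exactly the normal 1-unambiguous expressions for $L$.*

**Proof.** Consider a derivation of an expression $E$ from the axiom. For a position $x$, let $\ell(x)$ be the pair $(a,p)$ in the rule that produces it. Put $\ell(\bot)=\bot$. We claim that, if the node $F$ is derived from $[X,\nu,K]$, then

- (i) $\nu=\nu(F)$, and $\ell$ maps $\mathrm{first}(F)$ bijectively onto $X$;
- (ii) $\ell$ maps $\mathrm{next}(F)$ bijectively onto $K$.

Statement (i) holds at the leaves, and (ii) holds at the root. The rules repeat the equations of the table, with $\sqcup$ in place of $\cup$. Moreover, if $\ell$ maps two sets bijectively onto disjoint sets, then it maps their union bijectively onto the union of the images. Hence (i) follows by induction upwards, and then (ii) by induction downwards.

Define $\pi(x)=p$ whenever $\ell(x)=(a,p)$, and let $\pi$ send the initial state of $M_E$ to $q_0$. By the claim, the first scheme and the choice of the axiom, $\ell$ maps the successor set of every state $x$ bijectively onto $\mathrm{out}(\pi(x))$.

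Since $A$ is deterministic, no successor set contains two positions with the same letter. Furthermore, $x$ is final iff $\pi(x)$ is, and $x$ has an $a$-arc iff $\pi(x)$ has one. If that arc leads from $x$ to $y$, then $\pi(y)=\delta(\pi(x),a)$. Thus $M_E$ is a DFA for $L$. Finally, $E$ is normal, because sets with disjoint images under $\ell$ are disjoint.

Conversely, let $E$ be a normal 1-unambiguous expression for $L$. Then $M_E$ is a DFA for $L$ without useless states. By the Myhill–Nerode theorem, each of its states $x$ accepts the same language as a unique state $\pi(x)$ of $A$. Put $\ell(x)=(a,\pi(x))$ for a position $x$ with letter $a$, and $\ell(\bot)=\bot$. Then $\ell$ maps the successor set of each state $x$ bijectively onto $\mathrm{out}(\pi(x))$. Assign to each node $F$ the triple

$$[\ell(\mathrm{first}(F)),\ \nu(F),\ \ell(\mathrm{next}(F))].$$

By Lemma 1(3), this is a nonterminal. The root receives the axiom, and each leaf receives the left-hand side of a rule of the first scheme.

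All unions in the table are disjoint. For first sets, this is because the operands have different positions; for next sets, it is normality. By Lemma 1(3), each of these unions lies in a successor set, on which $\ell$ is injective. So $\ell$ turns each of them into a defined instance of $\sqcup$, and every inner node obeys the scheme for its operator. Hence $E$ is derivable. □

### 4.3. The canonical expression

Fix an order on $\Sigma$. The *cost* of an expression is the pair (size, number of nodes), compared lexicographically.

**Algorithm 1.** `shortest-expression`$(A)$

1. Minimize $A$, and number its states by their length-lexicographically least access words. List the rules of $\mathcal G(L(A))$ in lexicographic order.
2. For every nonterminal, compute the least cost of an expression derivable from it.
3. If the axiom derives nothing, report that $L(A)$ is not 1-unambiguous.
4. Otherwise, for every nonterminal that derives something, keep only the first rule attaining its least cost.

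In a retained rule, the nonterminals on the right have strictly smaller cost than the one on the left. So the retained rules derive exactly one expression $E_L$ from the axiom. We call these rules the *shared form* of $E_L$.

**Theorem 2** (*Minimization Theorem*). *Given a DFA for $L$ with $n$ states and outdegree at most $d$, Algorithm 1 runs in time $2^{O(d)}n^{O(1)}$. If $L$ is 1-unambiguous, it returns $\mathrm{dsize}(L)$ and the shared form of a 1-unambiguous expression $E_L$ of that size. The expression depends only on $L$, and can be written out in additional time polynomial in $\mathrm{dsize}(L)$.*

**Proof.** By Lemma 2, some shortest 1-unambiguous expression for $L$ is normal. Correctness therefore follows from Theorem 1. The list made in step 1 depends only on $L$, and hence so does $E_L$.

Minimization increases neither $n$ nor $d$. The grammar has at most $2N^2$ nonterminals and $O(N^3)$ rules. A cheapest derivation never repeats a nonterminal along a branch, since cutting out the repetition lowers the cost. Its height is therefore at most $2N^2$.

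Step 2 can thus be done in $2N^2$ rounds, where round $i$ computes the least costs of derivations of height at most $i$. (Knuth's algorithm [19] would be faster.) All numbers have $O(N^2)$ bits, so the time is polynomial in $N$.

Finally, two consecutive unary operators can be replaced by one, and Lemma 2 adds no nodes. So a cheapest expression has no such pair, and $E_L$ has $O(\mathrm{dsize}(L))$ nodes. □

For 1-unambiguous expressions over a fixed alphabet, this determines all the classes of DFA asked for in [12].

**Corollary 1.** *Fix an alphabet. A class of DFA can be converted into 1-unambiguous expressions in polynomial time iff its members have such expressions of polynomial size. Moreover, 1-unambiguous expressions can be minimized in polynomial time.*

**Proof.** Apply Theorem 2 with $d\le|\Sigma|$. For the second statement, apply it to the Glushkov automaton. □

### 4.4. Efficiency discussion

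Algorithm 1 remains polynomial for $d=O(\log n)$. In view of Niewerth's NP-completeness result [25], one cannot expect this for all $d$. A reduction in the same spirit gives the precise dependence.

**Proposition 1.** *Under the Exponential Time Hypothesis, $\mathrm{dsize}$ cannot be computed in time $2^{o(d)}n^{O(1)}$, even for finite languages.*

**Proof.** Under this hypothesis, the independence number $\alpha$ of a graph of maximum degree three with vertex set $V$ cannot be computed in time $2^{o(|V|)}$ [16,18]. Regard vertices and edges as letters. Let $U_v$ consist of the edges at $v$, filled up to four letters with letters private to $v$. Put $U=\bigcup_vU_v$ and

$$L=U\cup\bigcup_{v\in V}vU_v.$$

This language has a DFA with $|V|+2$ states and $d\le5|V|$. It suffices to show that $\mathrm{dsize}(L)=5|V|+|U|-4\alpha$.

For the upper bound, take a maximum independent set $J$. Form the union of the expressions $v?(U_v)$ for $v\in J$, the expressions $v(U_v)$ for $v\notin J$, and the letters of $U\setminus\bigcup_{v\in J}U_v$.

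Conversely, let $E$ be a 1-unambiguous expression for $L$. It contains no iteration, and $\mathrm{first}(E)$ has exactly one position for each letter of $V\cup U$. Let $x_v$ be the one for $v$. Then $\mathrm{next}(x_v)$ consists of four positions carrying the letters of $U_v$, each of which has next set $\{\bot\}$.

By the table, $\mathrm{next}(x_v)=\mathrm{first}(H_v)\cup\nu(H_v)\,\mathrm{next}(H_v)$ for some right factor $H_v$. A position of $H_v$ can have $\bot$ in its next set only if $\bot\in\mathrm{next}(H_v)$. Since $\bot\notin\mathrm{next}(x_v)$, we get $\nu(H_v)=0$ and $\mathrm{next}(x_v)=\mathrm{first}(H_v)$.

By Lemma 1(1), any two first sets are disjoint or nested. The sets $U_v$ are distinct and of equal size, so the sets $\mathrm{first}(H_v)$ are pairwise disjoint. Each is contained in $\mathrm{first}(E)$ or disjoint from it. The vertices of the former kind have pairwise disjoint sets $U_v$, so they are independent. Hence $E$ has at least $|V|+|U|+4(|V|-\alpha)$ positions. □

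## 5. Shortest expressions can be learned from positive data

In this section, the alphabet is fixed. Spelling out the prefix tree of a sample $S$ gives a 1-unambiguous expression $T_S$ of size at most $\|S\|$ that describes exactly the words of $S$. Let $I$ be an IIM that outputs DFA.

**Algorithm 2.** `shortest-infer`$_I(S)$

1. Compute the DFA $I(S)$. Call its language $K$, and run Algorithm 1 on it.
2. If $K$ contains the words of $S$, is 1-unambiguous, and satisfies $\mathrm{dsize}(K)\le\|S\|$, output $E_K$. Otherwise, output $T_S$.

**Theorem 3.** *If $I$ runs in polynomial time, then so does Algorithm 2. It is consistent, it outputs only 1-unambiguous expressions, and it is set-driven if $I$ is. Let $S$ be a sample of a 1-unambiguous language $L$. If $I(S)$ accepts $L$ and $\|S\|\ge\mathrm{dsize}(L)$, the output is $E_L$. In particular, Algorithm 2 converges to $E_L$ for every 1-unambiguous $L$ that $I$ identifies.*

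**Proof.** By Theorem 2, $\mathrm{dsize}(K)$ is known before $E_K$ is written out, so the running time is polynomial. The assertions about a single sample follow from step 2.

Along an enumeration of $L$, eventually $\|S\|\ge\mathrm{dsize}(L)$. This is clear if $L$ is infinite. If $L$ is finite, then $S$ eventually contains all of $L$, and $T_S$ witnesses the inequality. □

Call a class of 1-unambiguous languages *efficiently identifiable* if some polynomial-time IIM identifies each member $L$, with a characteristic sample of size polynomial in $\mathrm{dsize}(L)$.

**Corollary 2.** *For a class of 1-unambiguous languages, efficient identifiability is the same property for each of the following hypothesis spaces: DFA, 1-unambiguous expressions, and 1-unambiguous expressions with convergence to $E_L$.*

**Proof.** Expressions can be replaced by their Glushkov automata. For the other direction, put $s=\mathrm{dsize}(L)$. By Theorem 3, it suffices to enlarge a characteristic sample to total length at least $s$, adding only $O(s)$ letters.

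If $L$ is infinite, pumping in its minimal DFA gives a word of length between $s$ and $2s+1$. If $L$ is finite, its words have length at most $s$ and total length at least $s$. Add them until the bound is reached. □

For example, Angluin's learner [1] now yields shortest 1-unambiguous expressions for all 1-unambiguous $k$-reversible languages, for each fixed $k$. Already $k=0$ includes starred strings and nested stars, such as $(a(bc)^*d)^*$. Theorem 3 applies equally to the function distinguishable languages of [11].

The class of all 1-unambiguous languages is not identifiable from arbitrary enumerations, because it contains $a^*$ and all finite languages. If the examples are drawn independently from a probabilistic DFA, however, its underlying automaton can be identified with probability one by a polynomial-time learner [9]. Theorem 3 then gives convergence to $E_L$ whenever the support $L$ is 1-unambiguous.

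**Example 2.** There is a gain even for the class studied in [12]. The language $((a|b)(c|d))^j$ is simple looping. Its compact simple looping expression spells out the prefix tree and has $2^{2j+1}-2$ letters, whereas $E_L$ has at most $4j$.

## 6. Unrestricted expressions

We now drop 1-unambiguity. In this section, $^+$ is not a primitive.

**Theorem 4** (*Gap Theorem*). *Let $0<\varepsilon<1$. Given a DFA $A$ over $\{0,1\}$ with $n$ states, it is PSPACE-hard to distinguish*

$$\mathrm{size}(L(A))\le n\qquad\text{from}\qquad\mathrm{size}(L(A))>n\,2^{n^{1-\varepsilon}}.$$

The words of our language will describe walks in a well-connected graph, with an alleged computation inserted before each step. At an error in a computation, the walk may jump to any vertex. If every alleged computation has an error, an expression can forget the current vertex before each step. A single correct computation forces it to keep track of the entire walk.

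### 6.1. Star height and cycle rank

The *star height* $h(L)$ is the least nesting depth of stars in an expression for $L$. The *cycle rank* of a digraph is defined recursively. It is $0$ if the digraph is acyclic. For a strongly connected digraph with an arc, it is one plus the least cycle rank obtainable by deleting a vertex. Otherwise, it is the maximum over the strongly connected components. We use three known results.

- **(F1)** $h(L)$ is the least cycle rank of a nondeterministic automaton with $\lambda$-moves that accepts $L$ (Eggan [10]).
- **(F2)** If a strongly connected DFA has exactly one final state, and every letter permutes its states, then its cycle rank is the star height of its language (McNaughton [23]).
- **(F3)** $h(L)\le3\log_2(\mathrm{size}(L)+1)+1$ (Gruber and Holzer [14]).

Combining these facts with a well-connected graph is the lower bound method of [14].

Let $r\ge2$, $V=\{0,1\}^r$, $m=2^r$ and $o=0^r$. Two *step letters* act on $V$: the letter $\varphi$ flips the first bit, and $\rho$ moves the first bit to the end. We write this action as $v\cdot g$, and put

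$$W=\{w\in\{\varphi,\rho\}^*\mid o\cdot w=o\}.$$

**Lemma 3.** $h(W)\ge m/(8r+4)$.

**Proof.** We use the standard routing argument for shuffle-exchange graphs [21]. To walk from $u$ to $v$, do the following for $i=1,\dots,r$: set the first bit to the $i$th bit of $v$, using $\varphi$ if necessary, and then apply $\rho$. So the automaton on $V$ is strongly connected, and by (F2) it suffices to bound its cycle rank.

At each of the $2r+1$ stages of this walk, the current vertex displays $r$ specified bits of the pair $(u,v)$. Hence each vertex lies on at most $(2r+1)m$ of the $m^2$ walks.

Put $\tau=m/(8r+4)$. After deleting fewer than $\tau$ vertices, more than $m^2-2\tau(2r+1)m=m^2/2$ ordered pairs remain connected in both directions. So some strongly connected component has more than $m/2$ vertices. Call it the large component; it contains an arc.

Now repeatedly delete from the large component a vertex attaining the minimum in the definition of its cycle rank. As long as fewer than $\tau$ vertices have been deleted, the new large component is a component of what remains of the old one, and so has smaller cycle rank. We obtain $\lceil\tau\rceil$ components with strictly decreasing positive cycle ranks. □

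### 6.2. The construction

We use invalid computations in the manner of Meyer and Stockmeyer [24]. They yield a hard instance of equality with a product of DFA languages, a problem considered in [17].

There are a finite set $\Gamma$, a map $f:\Gamma^3\to\Gamma$ and a letter $\top\in\Gamma$ for which the following problem is PSPACE-hard. Given $z_1\cdots z_p\in\Gamma^*$ with $p\ge3$, does $\top$ occur in the infinite sequence $z$ defined by

$$z_{i+p}=f(z_i,z_{i+1},z_{i+2})\qquad(i\ge1)?$$

Indeed, fix a deterministic linear bounded automaton for a PSPACE-complete language. Write its successive configurations as rows of length $p-1$, each starting with a separator, and let a halting configuration repeat forever. Each symbol is determined by the three nearest symbols of the previous row. The letter $\top$ represents the accepting state on a blank cell.

Let $\Gamma'=\Gamma\cup\{\vdash\}$ and $\Lambda=\Gamma'\cup\{\dashv\}$. Let $P$ be the union of the following languages:

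1. ${\vdash}\,z_1\cdots z_{j-1}\,b\,\Gamma^*{\dashv}$, for $1\le j\le p$ and $b\in\Gamma\setminus\{z_j\}$;
2. $abc\,\Gamma^{p-3}\,e\,\Gamma^*{\dashv}$, for $a,b,c,e\in\Gamma$ with $e\ne f(a,b,c)$;
3. $\{b\,{\dashv}\}$, for $b\in\Gamma'\setminus\{\top\}$.

Put $C=\{\lambda\}\cup{\vdash}\,\Gamma'^*$ and $B={\vdash}\,\Gamma'^*{\dashv}\cup P$.

Each of $B$, $C$ and $P$ has a DFA with $O(p)$ states, since it suffices to store a counter up to $p$ and boundedly many letters. Both $C$ and $P$ have expressions of size $O(p)$; in item 1, factor out the common prefixes.

**Lemma 4.** *If $\top$ does not occur in $z$, then $B=CP$. If it does, then some word $y\in B$ has no suffix in $P$.*

**Proof.** Let $w\in\Gamma^*$. The word ${\vdash}\,w\,{\dashv}$ has no suffix of type 1 or 2 iff $w$ is a prefix of $z$. It has no suffix of type 3 iff $w$ ends in $\top$. This gives the second assertion.

Clearly $P\subseteq CP\subseteq B$. If $\top$ does not occur in $z$, then every word of ${\vdash}\,\Gamma'^*{\dashv}$ has a suffix in $P$, as we see by starting at its last $\vdash$. The remaining prefix belongs to $C$. □

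We work over the disjoint union $\Delta=\Lambda\cup\{0,1,\varphi,\rho\}$. For $v\in V$, let $c_v$ be the morphism with $c_v(a)=va$ for $a\in\Lambda$. We call $v$ the *color* of this occurrence of $a$. Define sets of *blocks* by

$$B_{uu}=c_u(B),\qquad B_{uv}=c_u(C)\,c_v(P)\quad(u\ne v).$$

Let $L$ consist of the words $y_1g_1\cdots y_tg_t$, with $t\ge0$ and step letters $g_j$, for which there are vertices $u_j,v_j$ satisfying

$$u_1=u_{t+1}=o,\qquad y_j\in B_{u_jv_j},\qquad u_{j+1}=v_j\cdot g_j\quad(1\le j\le t).\tag{1}$$

These vertices are determined by the word, because $v_j$ is the color of the last letter of $y_j$.

**Lemma 5.** *A DFA for $L$ with $O(mpr)$ states can be constructed in time polynomial in $m$ and $p$.*

**Proof.** At the start of a block, the DFA knows the expected color $u$. As long as it sees this color, it stores $u$, its place within the current colored letter, and the states of DFA for $B$ and $C$. The latter DFA has constant size.

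At the first bit that deviates from $u$, it checks that the letters of $\Lambda$ read so far in the block form a word of $C$. It then forgets everything except the bits of the new color $v$ read so far, and reads the rest of $v$. This takes $O(m)$ states in total. For the remainder of the block, it requires color $v$ and runs a DFA for $P$.

A step letter $g$ is allowed after a complete colored letter, provided that the simulated DFA for $B$, respectively $P$, accepts. The next expected color is the current color multiplied by $g$. The initial state, which is also the only final state, is the start of a block with expected color $o$. □

### 6.3. The two cases

**Lemma 6.** *If $\top$ does not occur in $z$, then $\mathrm{size}(L)=O(mpr)$.*

**Proof.** By Lemma 4, $B_{uv}=c_u(C)c_v(P)$ now also holds for $u=v$. Therefore

$$L=\{\lambda\}\ \cup\ c_o(C)\Big(\bigcup_{v,g}c_v(P)\,g\,c_{v\cdot g}(C)\Big)^{*}\Big(\bigcup_{v\cdot g=o}c_v(P)\,g\Big).$$

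There are $O(m)$ terms, each with an expression of size $O(pr)$. □

**Lemma 7.** *If $\top$ occurs in $z$, then $h(L)\ge h(W)$.*

**Proof.** Take $y$ from Lemma 4. For $g_1\cdots g_t\in W$, put $u_j=o\cdot g_1\cdots g_{j-1}$, and call

$$c_{u_1}(y)\,g_1\cdots c_{u_t}(y)\,g_t\in L$$

a *test word*. The *vertex* of a prefix of a test word is obtained by applying the step letters of that prefix to $o$.

*Claim.* Let $\alpha\gamma$ and $\alpha'\gamma'$ be test words, and let $u$ and $u'$ be the vertices of $\alpha$ and $\alpha'$. If $\alpha\gamma'\in L$, then $u=u'$.

Let $\alpha_0$ be the longest suffix of $\alpha$ without a step letter. It is a prefix of $c_u(y)$. In the decomposition (1) of $\alpha\gamma'$, the expected color at the start of $\alpha_0$ is $u$.

If $\gamma'=\lambda$, then $u'=o$. Also $\alpha\in L$, which forces $\alpha_0=\lambda$ and $u=o$.

Otherwise, write $\gamma'=\gamma_0g\gamma_1$, where $g$ is its first step letter. Then $\gamma_0$ is a suffix of $c_{u'}(y)$, and $\alpha_0\gamma_0\in B_{uv}$ for some $v$. We show that $v\cdot g=u'\cdot g$. If $\gamma_1=\lambda$, both equal $o$. If not, the next block is $c_{u'\cdot g}(y)$, and its expected color is $v\cdot g$. A block written entirely in an unexpected color spells a word of $P$, whereas $y\notin P$. So the equality holds in both cases. Since $g$ permutes $V$, we obtain $v=u'$.

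Suppose that $u\ne u'$. Then $\alpha_0\gamma_0=c_u(x)c_{u'}(y')$ for some $x\in C$ and $y'\in P$. Every letter of $\Lambda$ within $\alpha_0$ has color $u$, so all letters of $y'$ lie within $\gamma_0$. Hence $y'$ is a suffix of $y$. This contradiction proves the claim.

Now let $M$ be any nondeterministic automaton with $\lambda$-moves for $L$. Keep only the states and transitions used by accepting runs on test words. Keep a state final only if such a run ends there.

Label each remaining state by the vertex of a prefix after which such a run visits it. This is well defined: two runs that meet in a state can be spliced there, and the claim applies. The initial and final states have label $o$. A transition on a step letter $g$ changes the label from $u$ to $u\cdot g$, and all other transitions preserve it.

Replace all letters other than step letters by $\lambda$. By the labeling, the resulting automaton accepts only words of $W$. It accepts all of them, by the runs on test words. Its digraph is a subgraph of that of $M$, and cycle rank is monotone under taking subgraphs. The lemma follows from (F1). □

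**Proof of Theorem 4.** The alphabet $\Delta$ is fixed. Encode its letters by distinct binary words of a constant length $k$, and let $L'$ be the image of $L$. The bounds of Lemmas 5 and 6 grow by constant factors. Choose $n=\Theta(mpr)$ that bounds both, and pad the DFA for $L'$ to $n$ states. If $\top$ does not occur in $z$, then $\mathrm{size}(L')\le n$.

Suppose that $\top$ occurs. Any automaton for $L'$ gives one for $L$: additionally store the unfinished code word, label a transition that completes a code word by the decoded letter, and label all others by $\lambda$. Each state gets at most $2^k$ copies, and every arc projects to an original arc. The deletion of a state can therefore be imitated by deleting its copies, so the cycle rank grows by a factor of at most $2^k$.

By (F1), $h(L)\le2^kh(L')$. Lemmas 3 and 7, together with (F3), now give

$$\log_2\mathrm{size}(L')=\Omega(m/r).$$

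Choose $r=\lceil(2/\varepsilon)\log_2p\rceil$. Then $m$ is polynomial in $p$, and $p\le m^{\varepsilon/2}$. Consequently,

$$n^{1-\varepsilon}+\log_2n=O\big(m^{1-\varepsilon/2}\,r\big)=o(m/r).$$

So $\mathrm{size}(L')>n2^{n^{1-\varepsilon}}$ for all sufficiently large $p$. The finitely many remaining instances can be solved directly. □

**Corollary 3.** *Unless $\mathrm P=\mathrm{PSPACE}$, no algorithm converts every binary $n$-state DFA $A$ into an equivalent expression in time polynomial in $n+\mathrm{size}(L(A))$.*

**Proof.** Run such an algorithm for the time it is allowed when $\mathrm{size}(L(A))\le n$. It halts in the first case of Theorem 4. For large $n$, it cannot even write its output in the second case. □

## 7. Extensions

### 7.1. Other measures of readability

The replacements in Lemma 2 increase neither the number of nodes nor the nesting depth of iterations. Algorithm 1 can therefore minimize the number of nodes instead of the number of letters. By attaching a depth counter to the nonterminals, it can also find a shortest 1-unambiguous expression within a prescribed nesting depth, or report that none exists. This includes the expressions without nested stars preferred in [12].

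### 7.2. Character groups

Put two letters in the same *group* if they act identically on every state of the minimal DFA. Given a 1-unambiguous expression, choose from each group a letter with the fewest occurrences. Replace all other letters by $\emptyset$, simplify, and then replace each chosen letter by the union of its group. The result is 1-unambiguous, equivalent, and no longer than the original.

It therefore suffices to run Algorithm 1 with one representative per group, charging each occurrence the size of its group. Thus $d$ in Theorem 2 can be replaced by the largest number of groups leaving a state, at the price of a factor polynomial in $|\Sigma|$.

## 8. Prospects and future work

Over a fixed alphabet, nothing is lost by learning 1-unambiguous expressions through automata. For unrestricted expressions, Theorem 4 rules out a comparable general conversion unless $\mathrm P=\mathrm{PSPACE}$. We leave two questions open.

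- Over unbounded alphabets, can a 1-unambiguous expression of size polynomial in $\mathrm{dsize}(L)$ be found in time polynomial in the input size and $\mathrm{dsize}(L)$? Proposition 1 excludes only exact minimization. This matters for document types in which many element names can follow one another.
- Algorithm 2 is consistent and preserves set-drivenness, but it need not preserve monotonicity. Which classes with nested stars admit learners that have all the properties considered in [12]?
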